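\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{ass}{Assumption}
\newdefinition{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{Minimax Regret of Distributed Online Convex Optimization with One-Point Residual Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study distributed online convex optimization in which each agent sees one function value per round. For Lipschitz losses of accumulated variation $\Theta_T$, Wang, Mo, Zuo and Zheng obtained regret $\mathcal{O}(\max\{T^{2/3},\Theta_T^2\})$. First, we give a second-order residual feedback algorithm whose regret depends on the horizon only through logarithms. In dimension $d$, on a graph of diameter $\Delta$, every agent has regret $\tO(dW+(d+\Delta)(d+\sqrt{dB}))$ on the global loss. Here $B$ bounds the variation of that loss and $W$ bounds its unpredictable part. One may take $W=0$ for oblivious losses with bounded increments, and $W=4B$ even for losses chosen after the current decisions are seen. Then we prove lower bounds. Up to logarithms, they determine the minimax regret on every connected graph in every fixed dimension. For fully reactive losses with $B\ge d+(\Delta+1)^2/d$, they also determine its dependence on the dimension: the rate is $\min\{dB,d^{1/4}\sqrt{BT},T\}$.
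\end{abstract}
\end{frontmatter}

\section{Introduction}
In online optimization with one-point feedback, a learner sees only the value of each loss at the point it plays. The classical gradient estimator for this setting has large variance and gives regret $\mathcal{O}(T^{3/4})$ \cite{FKM}. One-point residual feedback (ORF) subtracts the previous observation from the current one, which lowers the variance when the losses change slowly \cite{ZZJZ}. Distributed versions were developed in \cite{Hua,WMZZ}. The main theorem of Wang, Mo, Zuo and Zheng \cite[Theorem 1]{WMZZ} bounds the expected regret on convex Lipschitz losses by $\mathcal{O}(\max\{T^{2/3},\Theta_T^2\})$, where $\Theta_T$ is the accumulated sup-norm variation of the local losses. For smooth losses they replace $T^{2/3}$ by $T^{1/2}$. Their motivation includes losses that react to the current decision, but the unbiasedness used in their analysis requires that they do not.

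Several other lines of work bear on this theorem. For a single learner, regret $\tO(\sqrt T)$ needs no restriction on the variation \cite{HL,BLE,FHLM}, and the best dimension dependence we know of is $\tO(d^{3/2}\sqrt T)$ \cite{BJLR}. One-point bounds in which a variation replaces the horizon are known for multi-armed and linear bandits \cite{BLLW,YYZ}. Perturbations chosen after the action have been studied for linear losses \cite{BLKS,LTWW,DG} and smooth convex losses \cite{CHT}, with bounds that retain a power of $T$. On networks, nearly optimal worst-case rates are known under full information \cite{Wan} and for multi-armed bandits \cite{QZC}, while recent one-point methods for general convex losses give $\mathcal{O}(T^{3/4})$ \cite{Zhou}.

This paper determines how the regret depends jointly on the variation, on the reaction of the environment, and on the network. Let $B$ and $W$ be known bounds on the variation and on its unpredictable part (Definition \ref{def}), and let $n$ be the diameter of the graph plus one. The contributions are the following.

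\textbf{1.} Compared with \cite{WMZZ}, the power of $T$ disappears. The quadratic dependence on the variation becomes a square root for oblivious losses with bounded increments, and becomes linear for arbitrary reactive losses. The bounds hold with high probability and for each agent's regret on the global loss. All queries are feasible and are charged.

\textbf{2.} Compared with the worst-case network bounds in \cite{Wan,QZC,Zhou}, we find the cost of the network when the losses vary slowly. In each fixed dimension and on every connected graph, the minimax regret is
\[
\min\big\{T,\;W+\sqrt{n\min\{nB,T\}}\big\}
\]
up to logarithms.

\textbf{3.} Compared with \cite{BJLR,LTWW,DG,CHT}, we allow the whole loss to be chosen after the decision, and pay no $\sqrt T$ term. For $B\ge d+n^2/d$, the minimax regret in this model is $\min\{dB,d^{1/4}\sqrt{BT},T\}$ up to logarithms, with no hidden dependence on $d$ or on the graph.

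The algorithm builds on known ideas. Newton steps with Gaussian exploration come from \cite{LG,FHLM,BJLR}. As in \cite{BJLR}, which is the closest work in method, we estimate the derivatives of the ordinary Gaussian smoothing and control a trace term by a determinant. Restarting once the regret is negative goes back to \cite{HL,BLE}. Favoring a recently successful decision is from \cite{BLLW}, exponential covariance updates are from \cite{xNES}, and interleaving learners to absorb delay is from \cite{WO}. Communication is treated as delay also in \cite{QZC}. What we add is a hyperbolic update that needs no focus region. It produces a negative term proportional to the \emph{largest} distance to the comparator during an epoch, and this term absorbs the bias caused by reaction. A second restart rule, paid for by replaying good decisions, removes the accumulated sampling variance.

Section 2 contains the model and four lemmas. Section 3 presents the algorithm and its regret bound. Section 4 proves the lower bounds, and Section 5 concludes.

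\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm or the operator norm, and $\|\cdot\|_\infty$ is the supremum norm on $\X$. $\mathbb{B}^d$ is the closed unit ball. We write $s_+=\max\{s,0\}$ and $[s]_a=\max\{-a,\min\{s,a\}\}$. The letter $C$ denotes positive absolute constants that may change between occurrences, and $\tO$ hides logarithmic factors.

\section{Problem Formulation and Preliminaries}
\subsection{Problem Formulation}
There are $N$ agents and $T\ge3$ rounds. In round $t$, agent $i$ chooses $x_t^i\in\X$. The environment sees all decisions made so far, including those of round $t$, and chooses functions $f_t^i:\X\to\R$. Agent $i$ observes the exact value $f_t^i(x_t^i)$ and then exchanges one message with each neighbor. With $F_t=\frac1N\sum_{i}f_t^i$, the regret of agent $i$ is
\[
R_i^T=\sum_{t=1}^TF_t(x_t^i)-\min_{x\in\X}\sum_{t=1}^TF_t(x).
\]

\begin{ass}
The communication graph is undirected, connected and known, with diameter $\Delta\ge0$. The agents share a random seed. The environment sees neither the seed nor the messages.
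\end{ass}

\begin{ass}
$\X$ is closed and convex, and $\kappa^{-1}\mathbb{B}^d\subseteq\X\subseteq\mathbb{B}^d$. Every $f_t^i$ is convex and $1$-Lipschitz on $\X$.
\end{ass}

The seed could be broadcast in $\Delta$ preliminary rounds, at a cost of $2\Delta$ in regret. The setting of \cite{WMZZ}, with radii $r_l,r_u$ and Lipschitz constant $L_0$, reduces to Assumption 2 with $\kappa=r_u/r_l$ on dividing points by $r_u$ and values by $L_0r_u$. The values need not be bounded, but always $R_i^T\le2T$. Throughout,
\[
n=\Delta+1,\qquad D=d+n.
\]

\begin{definition}\label{def}
Let $\theta_t=\|F_t-F_{t-1}\|_\infty$. A \emph{forecast} is a sequence of convex $1$-Lipschitz functions $\bar F_t$ on $\X$, $t\ge4$, such that $\bar F_t$ is determined by the environment's own randomness and the decisions up to round $t-3$. The \emph{variation} and its \emph{unpredictable part} are
\[
\Theta=\sum_{t=2}^T\theta_t,\qquad
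\Xi=\sum_{t=4}^T\|F_t-\bar F_t\|_\infty+\sum_{t=2}^T(\theta_t-1)_+ .
\]
\end{definition}

The forecast is used only in the analysis, and the agents do not know it. Two choices are of main interest.

\noindent(a) If the losses are oblivious and $\theta_t\le1$, then $\bar F_t=F_t$ gives $\Xi=0$. Any other constant bound on the increments is handled by enlarging $L_0$.

\noindent(b) For an arbitrary environment, $\bar F_t=F_{t-3}$ gives $\Xi\le4\Theta$.

The quantity $\Theta_T$ of \cite{WMZZ} sums the local variations, so $\Theta\le\Theta_T/N$. We use the network only through the next lemma.

\begin{lem}\label{avg}
By sending one scalar per round in each direction of each edge, all agents can learn $\frac1N\sum_if_t^i(x_t^i)$ by the end of round $t+2\Delta$, for every $t$.
\end{lem}
\begin{proof}
Fix a breadth-first spanning tree. In round $t+\Delta-k$, each vertex of depth $k\ge1$ sends its parent the sum of the round-$t$ observations in its subtree. The root then passes the average down the tree in at most $\Delta$ further rounds.
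\end{proof}

\subsection{Preliminaries}
Gaussian samples may leave $\X$, so we use a variant of the convex extension in \cite{FHLM}. Put
\[
\pi(y)=\min\{s\ge1:y\in s\X\},\qquad \hat y=y/\pi(y)\in\X .
\]
The function $\pi$ is convex and $\kappa$-Lipschitz.

\begin{lem}\label{ext}
Let $G:\X\to\R$ be convex and $1$-Lipschitz, and let $a\in\X$. Then
\[
E(y)=G(\hat y)+(\pi(y)-1)\big(G(\hat y)-G(a)+3\big)
\]
is convex and $7\kappa$-Lipschitz on $\R^d$. It equals $G$ on $\X$, and $E(y)\ge G(\hat y)$ for all $y$.
\end{lem}
\begin{proof}
The function $G_0=G-G(a)+3$ takes values in $[1,5]$, which gives the last sentence. Its perspective $\Psi(y,s)=sG_0(y/s)$ is convex on the convex set $\{s\ge\pi(y)\}$ and is $1$-Lipschitz in $y$. For $s'\ge s\ge\pi(y)$,
\[
\Psi(y,s')-\Psi(y,s)=(s'-s)G_0(y/s)+s'\big(G_0(y/s')-G_0(y/s)\big).
\]
The last term is at most $(s'-s)\|y\|/s\le s'-s$ in absolute value. Hence $\Psi$ is nondecreasing and $6$-Lipschitz in $s$. Therefore
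\[
E(y)-G(a)+3=\Psi(y,\pi(y))=\min_{s\ge\pi(y)}\Psi(y,s)
\]
is convex. Comparing two points $y,y'$ at the common level $s=\max\{\pi(y),\pi(y')\}$ gives the Lipschitz constant $6\kappa+1$.
\end{proof}

We use two standard facts \cite{BLM,Ver}. If $u\sim\mathcal N(0,I)$ and $\phi$ is $\lambda$-Lipschitz, then
\begin{equation}\label{gauss}
\Pr\big(|\phi(u)-\E\phi(u)|>s\big)\le2e^{-s^2/(2\lambda^2)} .
\end{equation}
Also, a $d\times n$ standard Gaussian matrix $U$ has $\E\|U\|\le\sqrt d+\sqrt n$.

For a convex Lipschitz $\phi:\R^d\to\R$, define
\begin{equation}\label{moments}
\mu=\E\phi(u),\quad g=\E[\phi(u)u],\quad H=\E[\phi(u)(uu^\top-I)],\quad h=\tr H .
\end{equation}
Gaussian integration by parts gives $g=\E\nabla\phi(u)$ and $H=\E[u\nabla\phi(u)^\top]$. Since $H$ is the Hessian at $0$ of the convex function $z\mapsto\E\phi(z+u)$, it is positive semidefinite. The next inequality plays the role of the regret switching lemma of \cite{BJLR}. It holds at every distance from the mean.

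\begin{lem}\label{curv}
Let $\phi$ be convex and $d^{-1/2}$-Lipschitz. For all $\ell\ge1$ and $z\in\R^d$,
\[
\mu-\phi(z)\le-\ip{g}{z}-\frac{\|Hz\|}{\ell}+2h+Ce^{-\ell}(1+\|z\|).
\]
\end{lem}
\begin{proof}
Let $\beta_z(u)=\phi(z)-\phi(u)-\ip{\nabla\phi(u)}{z-u}$, which is defined almost everywhere and is nonnegative. Then
\[
\E\beta_z=\phi(z)-\mu-\ip gz+h,\qquad \E\beta_0\le h,\qquad \E[u(\beta_0-\beta_z)]=Hz .
\]
For a unit vector $e$ it follows that
\[
\ip{e}{Hz}\le\ell\,\E(\beta_0+\beta_z)+\E\big[(|\ip eu|-\ell)_+(\beta_0+\beta_z)\big].
\]
Since $\beta_0+\beta_z\le2d^{-1/2}(\|z\|+2\|u\|)$, the Cauchy--Schwarz inequality bounds the last term by $Ce^{-\ell}(1+\|z\|)$. Maximize over $e$ and divide by $\ell$.
\end{proof}

The last lemma is a form of the multiplicative Chernoff bound. Given a filtration $(\mathcal F_j)$, write $\E_j=\E[\,\cdot\mid\mathcal F_{j-1}]$.

\begin{lem}\label{mart}
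Let $X_j$ be adapted with $|X_j|\le a$, and let $0<s\le1$ and $L>0$. For sums over a fixed finite set of indices, with probability at least $1-4e^{-L}$,
\[
\Big|\sum(X_j-\E_jX_j)\Big|\le s\min\Big\{\sum|X_j|,\sum\E_j|X_j|\Big\}+\frac{4aL}{s}.
\]
\end{lem}
\begin{proof}
Suppose first that $X_j\in[0,1]$, and put $\alpha=\sum X_j$ and $\beta=\sum\E_jX_j$. We have $\E_je^{\pm sX_j}\le\exp((e^{\pm s}-1)\E_jX_j)$. By Markov's inequality, with probability at least $1-2e^{-L}$,
\[
s\alpha\le(e^s-1)\beta+L,\qquad(1-e^{-s})\beta\le s\alpha+L .
\]
Since $e^s-1\le s(1+s)$ and $1-e^{-s}\ge s/(1+s)$, these imply $|\alpha-\beta|\le s\min\{\alpha,\beta\}+2L/s$. Apply this to the positive and negative parts of $X_j/a$.
\end{proof}

\section{Distributed Second-Order ORF Algorithm for Convex Online Optimization}
Fix budgets $B,W\ge0$ and a failure probability $\delta\in(0,1)$. Let $\ell=C_0\log(T/\delta)$, where $C_0$ is a sufficiently large absolute constant, and put
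\begin{equation}\label{M}
M=W+D+\sqrt{D\min\{B,T\}}+\frac1d\sqrt{n\min\{dnB,T\}} .
\end{equation}
The exploration scale is
\[
b=\begin{cases}1/(12d\ell),&M\le T/d^{3/2},\\[2pt]
\min\{d^{-1/2},\,d^{-1/4}\sqrt{M/T}\},&\text{otherwise}.\end{cases}
\]
The remaining parameters are
\[
\sigma=\frac{b}{\kappa\ell},\qquad m=6\kappa\ell^7M,\qquad
\eta=\frac{128\ell}{\sigma m},\qquad Q=\frac{m^2}{bD\ell^7},
\]
together with the replay weight $p$, which is $D/M$ if $nB\le bT$ and $0$ otherwise.

All agents perform the same computation and play the same point $x_t$. By Lemma \ref{avg}, they learn $F_t(x_t)$ with delay $2\Delta$. \emph{Cycle} $j$ consists of the rounds $3j+1,3j+2,3j+3$, for $1\le j\le n\lfloor(T-3)/(3n)\rfloor$. In the other rounds, of which there are at most $3n+3$, the agents play $0$. The cycles are grouped into \emph{batches} of $n$ consecutive cycles. Two copies of a learner serve the batches alternately. Each copy has a state $(c,w,P)\in\X\times\R^d\times\R^{d\times d}$, initially $(0,0,I/\sigma)$.

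In cycle $j$, the active copy draws independent $u_j,u_j'\sim\mathcal N(0,I)$ and sets
\begin{equation}\label{points}
y_j=c+P^{-1}u_j,\qquad y_j'=c+P^{-1}u_j',\qquad a_j=(1-p)c+p\,y^*_{j-n},
\end{equation}
where $y_j^*=0$ for $j\le0$. The points $\hat y_j,\hat y_j',a_j$ are played in an independent, uniformly random order. Let $o_j,o_j',o_j^a$ be the global losses incurred at them. Define
\begin{equation}\label{res}
\begin{gathered}
Y_j=o_j+(\pi(y_j)-1)(o_j-o_j^a+3),\\
Y_j'=o_j'+(\pi(y_j')-1)(o_j'-o_j^a+3),\qquad r_j=[Y_j-Y_j']_{21}.
\end{gathered}
\end{equation}
Let $y_j^*=\hat y_j$ if $Y_j\le Y_j'$, and $y_j^*=\hat y_j'$ otherwise. The ORF estimators of a batch are the following sums over its cycles:
\[
\widetilde g=\sum_jr_ju_j,\qquad\widetilde H=\sum_jr_j(u_ju_j^\top-I).
\]
With $v=\eta\widetilde g$ and $S=\widetilde H/m$, the update rule is
\begin{equation}\label{upd}
\begin{aligned}
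P^+&=e^SP,&\tilde c&=c-(P^+)^{-1}\big(\cosh(S)v-\sinh(S)w\big),\\
c^+&=\arg\min_{x\in\X}\|P^+(x-\tilde c)\|,&w^+&=e^{-S}(w+v)+P^+(\tilde c-c^+).
\end{aligned}
\end{equation}

\begin{algorithm}
\caption{Distributed Second-Order ORF Algorithm}
\textbf{Initialization:} give both copies the state $(0,0,I/\sigma)$.

\textbf{For} each batch, using the two copies alternately:

\qquad Play each cycle according to (\ref{points}), and average the values by Lemma \ref{avg}.

\qquad When the averages arrive, compute (\ref{res}) and update this copy by (\ref{upd}).

\qquad Reset this copy to $(0,0,I/\sigma)$ if any of the following holds:

\qquad\qquad (R1) $\|w^+\|\ge16/\sigma$;

\qquad\qquad (R2) the sum of its $|r_j|$ since its last reset is at least $Q$;

\qquad\qquad (R3) $\|(P^+)^{-1}\|>2\sigma$.

\textbf{end for}
\end{algorithm}

Since $3(n-1)\ge2\Delta$, the point $y_{j-n}^*$ is known before cycle $j$ begins, and each copy is updated before its next batch. The computation consists of matrix operations, evaluations of $\pi$, and one projection per batch.

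\begin{theorem}\label{main}
Let Assumptions 1 and 2 hold, and fix any environment and any forecast. With probability at least $1-\delta$, Algorithm 1 has the following property: if $\Theta\le B$ and $\Xi\le W$, then every agent satisfies
\[
R_i^T\le C\kappa^2\ell^8\min\big\{dM,\;d^{1/4}\sqrt{MT},\;T\big\}.
\]
In particular, $R_i^T\le C\kappa^2\ell^8\big(dW+(d+n)(d+\sqrt{dB})\big)$.
\end{theorem}

\begin{proof}
The constants $C$ below do not depend on $C_0$, so we may take $C/\ell$ to be as small as needed. Let $\mathcal F_j$ be generated by the environment's randomness and the random draws of cycles $1,\dots,j$. All probability estimates are unconditional. The inequalities $\Theta\le B$ and $\Xi\le W$ are used only afterwards, along the realized trajectory.

An \emph{epoch} is a maximal run of batches of one copy with no reset between them. Within an epoch, we number the batches $k=1,\dots,K$ and write $(c_k,w_k,P_k)$ for their states. The index $K+1$ refers to the output of the last update, before any reset. Put
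\[
\Gamma=\frac{m}{\sigma\ell}=\frac{6\kappa^2\ell^7M}{b}.
\]
The parameters were chosen so that
\begin{equation}\label{gain}
\frac{(16/\sigma)^2}{2\eta}=\Gamma,\qquad\frac{D}{2M}\,Q=3\Gamma .
\end{equation}

\medskip\noindent\emph{Step 1: decomposition of the residual.}
Let $G_j$ be the average of the three forecasts of cycle $j$. These forecasts are $\mathcal F_{j-1}$-measurable. With $t$ ranging over the cycle, put
\[
\chi_j=\sum_t\big(\|F_t-\bar F_t\|_\infty+(\theta_t-1)_+\big),\qquad
\omega_j=\max_t\|\bar F_t-G_j\|_\infty .
\]
Then $\omega_j\le\min\{\theta_{3j+2},1\}+\min\{\theta_{3j+3},1\}+\chi_j$. If $\omega_j>4$, this gives $\omega_j\le2\chi_j$. In that case we replace the three forecasts by $G_j$ and set $\omega_j=0$, keeping the value of $\chi_j$. The replacement is $\mathcal F_{j-1}$-measurable and leaves $G_j$ unchanged. We now have $\omega_j\le4$ and $\|F_t-\bar F_t\|_\infty\le3\chi_j$ in every cycle, and
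\begin{equation}\label{budget}
\sum_j\chi_j\le W\le M,\qquad\sum_j(\omega_j+\chi_j)\le\min\{B,T\}+2W\le\frac{3M^2}{D}.
\end{equation}

Let $E_j$ be the extension of $G_j$ from Lemma \ref{ext} with $a=a_j$. Let $\phi_j(u)=E_j(c+P^{-1}u)$, where $(c,w,P)$ is the state used in cycle $j$. This function is $\mathcal F_{j-1}$-measurable and convex. By (R3), it is Lipschitz with constant $14b/\ell\le d^{-1/2}$. Define $\mu_j,g_j,H_j,h_j$ from $\phi_j$ by (\ref{moments}). Then $0\le h_j\le b\sqrt d$. Put
\[
\varphi_j=[\phi_j(u_j)-\mu_j]_{b/2},\qquad
\varphi_j'=[\phi_j(u_j')-\mu_j]_{b/2},\qquad r_j^\circ=\varphi_j-\varphi_j' .
\]
By (\ref{gauss}), each clipping is active with conditional probability at most $e^{-\ell}$, and $\phi_j(u_j)-\mu_j$ has conditional fourth moment at most $C$. Hence
\begin{equation}\label{clip}
\big(\E_j(\phi_j(u_j)-\mu_j-\varphi_j)^2\big)^{1/2}\le Ce^{-\ell/4}\le1/T .
\end{equation}

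By the two Gaussian facts and a union bound, the following hold with probability at least $1-\delta/2$, and we assume them from now on:
\begin{itemize}
\item the clippings in $\varphi_j,\varphi_j'$ are never active;
\item $\|u_j\|^2,\|u_j'\|^2\le d\ell$ for all $j$;
\item in each batch, the matrix $U$ with columns $u_j$ has $\|U\|^2\le D\ell$.
\end{itemize}
In particular, $\pi(y_j),\pi(y_j')\le1+2\kappa\sigma\sqrt{d\ell}\le2$.

Let $\varepsilon_j$ be the value of $\bar F_t-G_j$ at $\hat y_j$, where $t$ is the round in which $\hat y_j$ is played. Define $\varepsilon_j'$ and $\varepsilon_j^a$ in the same way. These three variables are bounded by $\omega_j$. Because of the random order, they have mean zero given $\mathcal F_{j-1},u_j,u_j'$. Set
\[
\nu_j=\pi(y_j)\varepsilon_j-\pi(y_j')\varepsilon_j'-(\pi(y_j)-\pi(y_j'))\varepsilon_j^a
\]
if both values of $\pi$ are at most $2$, and $\nu_j=0$ otherwise. Then $\nu_j$ has mean zero under the same conditioning, and $|\nu_j|\le5\omega_j\le20$. From (\ref{res}),
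\begin{equation}\label{Yerr}
|Y_j-\phi_j(u_j)|,\ |Y_j'-\phi_j(u_j')|\le3\omega_j+9\chi_j ,
\end{equation}
and $|Y_j-Y_j'-r_j^\circ-\nu_j|\le15\chi_j$. Since $|r_j^\circ+\nu_j|\le21$, clipping does not increase this error. Thus
\[
r_j=r_j^\circ+\nu_j+\xi_j,\qquad|\xi_j|\le\min\{15\chi_j,42\}.
\]
By (\ref{budget}),
\begin{equation}\label{noise}
\sum_j(|\nu_j|+|\xi_j|)\le45M^2/D\le bQ .
\end{equation}
Rule (R2) gives $\sum|r_j|\le Q+21n\le2Q$ in each epoch. Using $|r_j^\circ|\le b\le1$, we obtain in each epoch
\begin{equation}\label{ressum}
\sum|r_j^\circ|\le3Q,\qquad\sum r_j^2\le CbQ .
\end{equation}

\medskip\noindent\emph{Step 2: estimation errors.}
Let $\X_0\subseteq\X$ be a $1/T$-net of $\X$, and let $\mathcal S_0$ be a $1/(10T)$-net of the unit sphere. They can be chosen with at most $(3T)^d$ and $(21T)^d$ points. For $x\in\X_0$, define in each epoch
\[
z_k=P_k(x-c_k),\quad\zeta_k=z_k-w_k,\quad
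Z_k=\max\{1/\sigma,\|\zeta_1\|,\dots,\|\zeta_k\|\}.
\]
Rule (R1) gives $\|z_k\|\le17Z_k$ for $k\le K$. A \emph{test sequence} is one of the following:
\begin{itemize}
\item $\zeta_k/Z_k$ or $z_k/(17Z_k)$, for some $x\in\X_0$;
\item $P_kq/\|P_kq\|$, for some $q\in\mathcal S_0$;
\item a constant coordinate vector.
\end{itemize}
Each test sequence assigns to every batch of a copy, in all its epochs, a vector of $\mathbb B^d$ determined before that batch. There are at most $(30T)^d$ test sequences per copy.

Write $g_{[k]}$ and $H_{[k]}$ for the sums of $g_j$ and $H_j$ over batch $k$. We claim that, outside a further event of probability $\delta/2$, the following hold for all test sequences $e,e'$ and all sums over consecutive batches within an epoch:
\begin{gather}
\Big|\sum_k\ip{\widetilde g_k-g_{[k]}}{e_k}\Big|
+\Big|\sum_k\ip{e_k}{(\widetilde H_k-H_{[k]})e_k'}\Big|\le\frac{Cm}{\ell^2},\label{e1}\\
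\Big|\sum_j(\varphi_j+\varphi_j')\Big|\le\frac{Cm}{\ell^2},\label{e2}\\
\sum_k\big(\|\widetilde g_k\|^2+\|\widetilde H_ke_k\|^2\big)\le\frac{Cm^2}{\ell^5}.\label{e3}
\end{gather}
In addition, summing over all cycles,
\begin{equation}\label{e4}
\sum_j(\varepsilon_j+\varepsilon_j'+\varepsilon_j^a)\le C\ell M .
\end{equation}

Every use of Lemma \ref{mart} below has $L=d\ell$. We take a union bound over both copies, all pairs of test sequences, and all fixed runs of consecutive batches of a copy. The total failure probability is at most $CT^2(30T)^{2d}e^{-d\ell}\le\delta/2$. The resulting inequalities then apply to the random runs that lie within an epoch.

For $j$ in batch $k$, let $\psi_j$ be either $\ip{u_j}{e_k}$ or $\ip{u_j}{e_k}\ip{u_j}{e_k'}-\ip{e_k}{e_k'}$. In both cases $\E_j\psi_j=0$ and $|\psi_j|\le1+(\ip{u_j}{e_k}^2+\ip{u_j}{e_k'}^2)/2$, so $\E_je^{|\psi_j|/4}\le2$. Put $\tau_j=\psi_j-[\psi_j]_\ell$. Then
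\[
\E_je^{|\tau_j|/4}\le1+2e^{-\ell/4}\le1+1/T .
\]
Hence $\E_j|\tau_j|\le4/T$, and $\sum|\tau_j|\le8d\ell$ with probability at least $1-e^{-d\ell}$. Decompose
\[
r_j\psi_j=r_j\tau_j+\xi_j[\psi_j]_\ell+\nu_j[\psi_j]_\ell+r_j^\circ[\psi_j]_\ell .
\]
The first two terms sum to at most $C\ell(d+W)$ in absolute value. The third has conditional mean zero. Lemma \ref{mart} with $s=D/M$, together with (\ref{noise}), bounds its sum by $C\ell^2M$ in absolute value. For the fourth, take $s=bD\ell^4/m\le1$. By (\ref{ressum}), its sum differs from the sum of its conditional means by at most
\[
3s\ell Q+4bd\ell^2/s\le7m/\ell^2 .
\]
Each of these conditional means is within $C/T$ of $\E_j[\phi_j(u_j)\psi_j]$. This follows from (\ref{clip}), the bound on $\E_j|\tau_j|$, and $\E_j[\varphi_j'\psi_j]=0$. This proves (\ref{e1}).

Next, (\ref{clip}) and Jensen's inequality give $|\E_j\varphi_j|\le1/T$ and $\E_j|\varphi_j|\le\E_j|r_j^\circ|+1/T$. Lemma \ref{mart}, applied to $|r_j^\circ|$ with $s=1$, gives $\sum\E_j|r_j^\circ|\le6Q+4bd\ell\le7Q$. Applying it to $\varphi_j+\varphi_j'$ with $s=bD\ell^4/m$ now proves (\ref{e2}). Applying it with $s=D/M$ and using (\ref{budget}) proves (\ref{e4}).

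Finally, $\|U\|^2\le D\ell$ gives, in each batch,
\[
\|\widetilde g_k\|^2\le D\ell\sum_jr_j^2,\qquad
\|\widetilde H_ke_k\|^2\le2D\ell\sum_jr_j^2\ip{u_j}{e_k}^2+2n\sum_jr_j^2 .
\]
The quadratic choice of $\psi_j$ with $e'=e$ gives $\ip{u_j}{e_k}^2\le1+\ell+|\tau_j|$. By (\ref{ressum}), the left side of (\ref{e3}) is therefore at most $CD\ell(\ell bQ+d\ell)\le Cm^2/\ell^5$. The claim is proved.

The bound on $U$ also gives $\|\widetilde g_k\|+\|\widetilde H_k\|\le CD\ell$, and so
\begin{equation}\label{small}
\|S_k\|\le1/10,\qquad\|v_k\|\le1/\sigma .
\end{equation}

\medskip\noindent\emph{Step 3: the exploration matrix.}
We show that (R3) never holds and that, in every epoch,
\begin{equation}\label{trace}
\sum_jh_j\le2md\ell .
\end{equation}
Fix $q\in\mathcal S_0$ and let $e_k=P_kq/\|P_kq\|$. Jensen's inequality and the bound $e^{2s}\le1+2s+4s^2$ for $|s|\le1/10$ give
\[
\ip{e_k}{S_ke_k}\le\log\frac{\|P_{k+1}q\|}{\|P_kq\|}\le\ip{e_k}{S_ke_k}+2\|S_ke_k\|^2 .
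\]
By (\ref{e1}) and (\ref{e3}), for $1\le k_1\le k_2\le K+1$,
\begin{equation}\label{logP}
\Big|\log\frac{\|P_{k_2}q\|}{\|P_{k_1}q\|}-\frac1m\sum_{k=k_1}^{k_2-1}\ip{e_k}{H_{[k]}e_k}\Big|\le\frac C{\ell^2}.
\end{equation}
Since $H_{[k]}\succeq0$, this implies $\|P_kq\|\ge0.9/\sigma$ for all $k\le K+1$.

For an upper bound, note that $H_jP_kq=\E_j[u_j\ip{\nabla E_j(y_j)}{q}]$ has norm at most $7\kappa$. Hence $\ip{e_k}{H_je_k}\le1/T$ whenever $\|P_kq\|>T/\sigma$. Suppose $\|P_{k_2}q\|>T/\sigma$, and let $k_1-1$ be the last earlier index at which the norm is at most $T/\sigma$. Then (\ref{small}) and (\ref{logP}) give
\[
\|P_{k_2}q\|\le e^{1/10+1/m+C/\ell^2}\,T/\sigma\le2T/\sigma .
\]
Passing from the net to the sphere gives $\|P_k\|\le3T/\sigma$. It then gives $\|P_kq\|\ge(0.9-0.3)/\sigma$ for every unit vector $q$. Thus (R3) never holds.

Moreover,
\[
\frac1m\sum_k\tr\widetilde H_k=\log\det(\sigma P_{K+1})\le d\log(3T).
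\]
Applying (\ref{e1}) to the $d$ coordinate vectors proves (\ref{trace}).

\medskip\noindent\emph{Step 4: one epoch.}
Fix $x\in\X_0$ and write $Z=Z_{K+1}$. We show that
\begin{equation}\label{epoch}
\sum_j\big(\mu_j-G_j(x)\big)\le2\sum_jh_j+\frac\Gamma2-\frac{\|w_{K+1}\|^2}{2\eta}.
\end{equation}
Let $\tilde z_k=P_{k+1}(x-\tilde c_k)$. Substitution in (\ref{upd}) gives
\begin{equation}\label{hyp}
\begin{aligned}
\tilde z_k&=\cosh(S_k)(z_k+v_k)+\sinh(S_k)\zeta_k,\\
\zeta_{k+1}&=\sinh(S_k)(z_k+v_k)+\cosh(S_k)\zeta_k .
\end{aligned}
\end{equation}
Since $S_k$ is symmetric, this map preserves the difference of the two squared norms. The projection gives $\|z_{k+1}\|\le\|\tilde z_k\|$. Hence the potential
\[
\Phi_k=\|z_k\|^2-\|\zeta_k\|^2=2\ip{w_k}{\zeta_k}+\|w_k\|^2
\]
satisfies $\Phi_1=0$ and
\begin{equation}\label{pot}
\Phi_{k+1}\le\Phi_k+2\eta\ip{\widetilde g_k}{z_k}+\eta^2\|\widetilde g_k\|^2 .
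\end{equation}
Because $c_K\in\X$, the definition of $c_{K+1}$ gives
\[
\|P_{K+1}(\tilde c_K-c_{K+1})\|\le\|\cosh(S_K)v_K-\sinh(S_K)w_K\| .
\]
With (\ref{small}) and $\|w_K\|<16/\sigma$, this implies $\|w_{K+1}\|\le32/\sigma$. So $-\Phi_{K+1}\le64Z/\sigma-\|w_{K+1}\|^2$.

The weights $Z_k$ are nondecreasing. Summation by parts in (\ref{e1}) therefore bounds $|\sum_k\ip{\widetilde g_k-g_{[k]}}{z_k}|$ by $CmZ/\ell^2$. Summing (\ref{pot}), and using (\ref{e3}) and $1/\sigma\le Z$, we get
\begin{equation}\label{lin}
-\sum_k\ip{g_{[k]}}{z_k}\le\frac{mZ}{4\ell}-\frac{\|w_{K+1}\|^2}{2\eta}+\frac{CmZ}{\ell^2}.
\end{equation}

We next show that $Z$ can be large only if the curvature term of Lemma \ref{curv} is large. Expanding (\ref{hyp}) gives $\zeta_{k+1}=\zeta_k+S_kz_k+S_k\rho_k$, where $\|\rho_k\|\le C(\|S_k\zeta_k\|+\|S_kz_k\|+\|v_k\|)$. Therefore
\[
\|\zeta_{k+1}\|^2\le\|\zeta_k\|^2+2\ip{\zeta_k}{S_kz_k}
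+C\big(\|S_k\zeta_k\|^2+\|S_kz_k\|^2+\|v_k\|^2\big).
\]
Sum this over any initial segment of the epoch. By (\ref{e3}), the last terms contribute at most $CZ^2/\ell^3$. By (\ref{e1}) and summation by parts with weights $Z_k^2$, replacing $S_k$ by $H_{[k]}/m$ in the inner products costs at most $CZ^2/\ell^2$. Since $\|\zeta_1\|\le1/\sigma$, maximizing over the segment gives
\[
Z^2\le\frac1{\sigma^2}+\frac{2Z}m\sum_k\|H_{[k]}z_k\|+\frac{CZ^2}{\ell^2}.
\]
Consequently,
\begin{equation}\label{margin}
\frac1\ell\sum_k\|H_{[k]}z_k\|\ge\frac{mZ}{3\ell}-\frac\Gamma2 .
\end{equation}

For $j$ in batch $k$ we have $\phi_j(z_k)=G_j(x)$. Sum Lemma \ref{curv} over the epoch, and use the triangle inequality within each batch. The remainder terms total at most $CTe^{-\ell}Z\le Z$. By (\ref{lin}) and (\ref{margin}), we obtain (\ref{epoch}) with the additional term
\[
Z\Big(\frac m{4\ell}-\frac m{3\ell}+\frac{Cm}{\ell^2}+1\Big)
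\]
on the right. This term is negative, which proves (\ref{epoch}).

\medskip\noindent\emph{Step 5: the played points.}
Put $\bar\phi_j=\frac12(\phi_j(u_j)+\phi_j(u_j'))=\mu_j+\frac12(\varphi_j+\varphi_j')$. By Lemma \ref{ext}, the regret against $x$ during cycle $j$ is at most
\[
G_j(a_j)+2\bar\phi_j-3G_j(x)+\varepsilon_j+\varepsilon_j'+\varepsilon_j^a+18\chi_j .
\]
Convexity and $\phi_j(0)\le\mu_j$ give $G_j(a_j)\le(1-p)\mu_j+pG_j(y_{j-n}^*)$.

The function $G_j$ is within $\chi_j/3$ of the average of the true losses in its cycle. Hence $\sum_{j>n}\|G_j-G_{j-n}\|_\infty\le nB+W$. Shifting the index by $n$ gives
\[
\sum_j\big(G_j(y_{j-n}^*)-G_j(x)\big)\le\sum_j\big(G_j(y_j^*)-G_j(x)\big)+2(nB+W)+4n .
\]
Since $\min\{Y_j,Y_j'\}\le\frac12(Y_j+Y_j')-\frac12|r_j|$, inequality (\ref{Yerr}) gives
\[
G_j(y_j^*)\le\bar\phi_j-\tfrac12|r_j|+18(\omega_j+\chi_j).
\]
Combine these bounds with (\ref{budget}) and (\ref{e4}), and include the rounds outside the cycles. We obtain
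\begin{equation}\label{total}
\sum_{t=1}^T\big(F_t(x_t)-F_t(x)\big)\le\sum_jA_j+C\ell M+\frac{2D}M\min\{nB,bT\},
\end{equation}
where
\[
A_j=3\big(\mu_j-G_j(x)\big)+\frac{2+p}2(\varphi_j+\varphi_j')-\frac D{2M}|r_j| .
\]
For $p=D/M$ this is direct. For $p=0$, add and subtract $\frac D{2M}\sum_j|r_j|$, which by (\ref{noise}) is at most $\frac D{2M}bT+CM$.

\medskip\noindent\emph{Step 6: summing over epochs.}
By (\ref{epoch}) and (\ref{e2}), in each epoch
\[
\sum_jA_j\le6\sum_jh_j+2\Gamma-\frac{3\|w_{K+1}\|^2}{2\eta}-\frac D{2M}\sum_j|r_j| .
\]
If the epoch ends with a reset, then (R1) or (R2) holds, by Step 3. By (\ref{gain}), its contribution is then at most $6\sum_jh_j-\Gamma$. At most two epochs end without a reset. Passing from $\X_0$ to $\X$ adds at most $1$ to the regret.

Suppose that $M\le T/d^{3/2}$. Then $b=1/(12d\ell)$, and (\ref{trace}) gives $6\sum_jh_j\le\Gamma$ in each epoch. Epochs ending with a reset thus contribute at most zero, and the sum of all $A_j$ is at most $6\Gamma\le C\kappa^2\ell^8dM$. Also, by (\ref{M}),
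\[
D\min\{nB,bT\}\le\Big(1+\frac nd\Big)\min\{dnB,T\}\le2dM^2 .
\]
So (\ref{total}) gives $R_i^T\le C\kappa^2\ell^8dM$.

Suppose that $T/d^{3/2}<M\le T/\sqrt d$. Then $b=d^{-1/4}\sqrt{M/T}$. Using $h_j\le b\sqrt d$ and $D\le M$, we get
\[
R_i^T\le C\big(\Gamma+b\sqrt d\,T\big)\le C\kappa^2\ell^7d^{1/4}\sqrt{MT}.
\]
If $M>T/\sqrt d$, we use $R_i^T\le2T$. In each of the three cases, the rate obtained is the smallest of the three in the statement. The last assertion of the theorem follows from $dM\le dW+dD+2D\sqrt{dB}$.
\end{proof}

\begin{rem}
All agents play the same point, so the sum of local regrets used in \cite{WMZZ} equals $NR_i^T$. Treat $d$, $\kappa$ and the graph as constants, as is done there, and suppose $\Theta_T$ is known up to a constant factor. Theorem \ref{main} then gives $\tO(\sqrt{1+\Theta_T})$ in case (a) of Section 2.1, and $\tO(1+\Theta_T)$ in general.

If nothing is known about the variation, take $B=\sqrt T$ and $W=4B$. The regret is then $\tO(\sqrt T)$ when $\Theta\le\sqrt T$, and at most $2T\le2\Theta^2$ otherwise. This one tuning implies the rate $\mathcal O(\max\{T^{2/3},\Theta_T^2\})$, and it gives $\tO(\sqrt T)$ throughout the range in which that rate is sublinear.
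\end{rem}

\section{Lower Bounds for Distributed Convex Online Optimization}
In this section $\X=\mathbb B^d$, $B\ge1$ and $0\le W\le4B$. For a given connected graph, let
\[
\mathcal R(B,W)=\inf_{\text{algorithms}}\ \sup_{\text{environments}}\ \max_i\E R_i^T .
\]
The environments are those with $\Theta\le B$ and, for some forecast, $\Xi\le W$ almost surely. The algorithms may use shared randomness and arbitrary messages. When $W=4B$, the only constraint is $\Theta\le B$.

The first construction conceals a good direction by adding a constant to each loss. Concealing rewards until a budget runs out is the standard argument for corrupted bandits \cite{BLKS}. The two powers of $d$ that appear correspond to the error threshold for approximately convex optimization found by Risteski and Li \cite{RL}.

\begin{theorem}\label{lb1}
On every connected graph,
\[
\mathcal R(B,W)\ge\tfrac1{64}\min\{dW,\;d^{1/4}\sqrt{WT},\;T\}.
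\]
\end{theorem}
\begin{proof}
We may assume $W>0$. Put $B_0=W/4$ and fix $\epsilon\in[d^{-1/2},1]$. Let $e_1,\dots,e_d$ be the coordinate vectors, and write $x^{(k)}=\ip x{e_k}$. The functions
\[
q_0(x)=\tfrac12\|x\|,\qquad q_k(x)=\tfrac12\big(\|x-x^{(k)}e_k\|-\epsilon x^{(k)}\big),\quad1\le k\le d,
\]
are convex and $1$-Lipschitz. Let $\gamma_k=q_0-q_k$. For $x\ne0$ we have $0\le\|x\|-\|x-x^{(k)}e_k\|\le(x^{(k)})^2/\|x\|$. Hence
\begin{equation}\label{hide}
\sum_{k=1}^d|\gamma_k(x)|\le\tfrac12(1+\epsilon\sqrt d)\|x\|\le2\epsilon\sqrt d\,q_0(x).
\end{equation}

Run any algorithm with all local losses equal to $q_0$. Its expected regret, averaged over the agents, is $R_0=\E\frac1N\sum_{i,t}q_0(x_t^i)$. Suppose that
\[
R_0<\tfrac1{16}\min\{\sqrt dB_0/\epsilon,\ \epsilon T\}.
\]
By (\ref{hide}), some $k$ has $\E\frac1N\sum_{i,t}|\gamma_k(x_t^i)|\le B_0/8$. By Markov's inequality, with probability at least $1/2$ this run satisfies both
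\begin{equation}\label{event}
\frac1N\sum_{i,t}|\gamma_k(x_t^i)|\le\frac{B_0}2,\qquad
\frac1N\sum_{i,t}q_0(x_t^i)\le\frac{\epsilon T}4 .
\end{equation}

Now consider a second environment. It chooses
\[
f_t^i(x)=q_k(x)+\gamma_k(x_t^i)
\]
as long as $\frac1N\sum_i\sum_{s\le t}|\gamma_k(x_s^i)|\le B_0/2$, and it chooses $f_t^i=q_k$ afterwards. It always has $\Theta\le B_0$, so it is admissible. Until it switches, agent $i$ observes exactly $q_0(x_t^i)$. With the same random draws, the two runs therefore coincide on the event (\ref{event}).

In the second environment $e_k$ minimizes every loss, so the regret is nonnegative. Moreover, $q_k(x)-q_k(e_k)\ge\epsilon/2-q_0(x)$. The average regret is thus at least $\epsilon T/4$ on the event (\ref{event}), and at least $\epsilon T/8$ in expectation. We conclude that
\[
\mathcal R(B,W)\ge\tfrac1{16}\min\{\sqrt dB_0/\epsilon,\ \epsilon T\}.
\]
Take $\epsilon$ to be the point of $[d^{-1/2},1]$ closest to $d^{1/4}\sqrt{B_0/T}$. The minimum then equals $\min\{dB_0,d^{1/4}\sqrt{B_0T},T\}$.
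\end{proof}

\begin{rem}
The proof also shows that some knowledge of the budget is necessary against reactive losses. Suppose an algorithm has regret $0<R_0<T/(16\sqrt d)$ on the fixed loss $q_0$. Taking $\epsilon=d^{-1/2}$ gives an environment of variation at most $17R_0/d$ on which its regret is at least $T/(8\sqrt d)$.
\end{rem}

The second construction uses oblivious losses. It adapts the argument of \cite{Wan}, in which distant agents receive a loss that is constant over a block of rounds.

\begin{theorem}\label{lb2}
On every connected graph,
\[
\mathcal R(B,W)\ge C^{-1}\min\{n\sqrt B,\;\sqrt{nT},\;T\}.
\]
\end{theorem}
\begin{proof}
Choose two agents at distance $\Delta$. Every agent is at distance at least $\lceil\Delta/2\rceil$ from one of them. So one of the two, say $i$, is that far from every member of a set $\mathcal V_0$ of at least $N/2$ agents. Put
\[
L=\min\big\{T,\max\{1,\lceil\Delta/2\rceil\}\big\},\qquad K=\min\{\lfloor B\rfloor,\lfloor T/L\rfloor\}\ge1 .
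\]
Draw independent uniform signs $s_1,\dots,s_K$. During the $k$th block of $L$ rounds, give each agent in $\mathcal V_0$ the loss $s_kx^{(1)}/2$. All other losses are zero. This environment is oblivious, with $\theta_t\le1$ and $\Theta\le K\le B$. It is therefore admissible, with $\Xi=0$.

No information about $s_k$ can affect a decision of agent $i$ within block $k$. Its expected total global loss is thus zero. By Khintchine's inequality,
\[
\E R_i^T\ge\frac L4\,\E\Big|\sum_{k=1}^Ks_k\Big|\ge\frac{L\sqrt K}{4\sqrt3}.
\]
The claim follows from $L\ge\min\{T,n/3\}$ and $K\ge\frac12\min\{B,T/L\}$.
\end{proof}

Together with Theorem \ref{main}, these bounds give the minimax rates.

\begin{theorem}
On every connected graph the following hold.

\noindent(a) Up to a factor $C_d\log^8T$, where $C_d$ depends only on $d$, the value $\mathcal R(B,W)$ equals
\[
\min\big\{T,\;W+\sqrt{n\min\{nB,T\}}\big\}.
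\]

\noindent(b) If $B\ge d+n^2/d$, then up to a factor $C\log^8T$ the value $\mathcal R(B,4B)$ equals
\[
\min\big\{dB,\;d^{1/4}\sqrt{BT},\;T\big\}.
\]
\end{theorem}
\begin{proof}
For the upper bounds, use Theorem \ref{main} with $\kappa=1$ and $\delta=1/T$. The failure event adds at most $2$ to the expected regret. In (a), if $n>T$ the stated rate is $T$. If $n\le T$, then $B\ge1$ gives $M\le C_d(W+\sqrt{n\min\{nB,T\}})$. In (b), the hypothesis gives $D\le2B$ and $n\sqrt{B/d}\le B$, so $M\le CB$.

The lower bound in (b) is Theorem \ref{lb1}. That theorem also gives $\mathcal R(B,W)\ge\min\{W,T\}/64$, which together with Theorem \ref{lb2} proves the lower bound in (a).
\end{proof}

\section{Conclusion}
A second-order use of residual feedback removes the polynomial dependence on the horizon from the convex regret bounds of \cite{WMZZ}, even when the losses react to the current decisions. In fixed dimension, the cost of the network is of order $n\sqrt B$ until it saturates at $\sqrt{nT}$, and reaction adds a linear cost $W$ that does not depend on the network. Both costs are unavoidable. For fully reactive losses with $B\ge d+n^2/d$, the dependence on the dimension is also optimal. We have not shown that the powers of $d$ in the term $(d+n)(d+\sqrt{dB})$ are optimal, and we have not optimized the logarithms or the dependence on $\kappa$. The non-convex problem of \cite{WMZZ} is not treated here.

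\end{document}
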